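\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defin}[lem]{Definition}
\newtheorem{Remark}[lem]{Remark}
\newenvironment{remark}{\begin{Remark}\rm}{\end{Remark}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title[The limits of screening-off]{The limits of screening-off by
independent dichotomous causes: two, three and many effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n$ independent dichotomous causes together screen off $m$
effects from one another, and that each cause, for some state of the
other causes, changes the probability of all $m$ effects. Some
incomplete set of causes must then leave two effects correlated. We ask
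how large the smallest such set can be, and find three regimes. The
answer is $n-1$ for two effects, $n-\Theta(\log n)$ for three, and
$n-\Theta(n)$ for four or more. For $n$-player games ($m=n\geq6$) it
lies between $(9/16-o(1))n$ and $(2n+5)/3$. These results hold for all
non-degenerate probabilities of the causes. They assume no symmetry, no
monotonicity and no lower bound on the strength of the influence.
\end{abstract}

\keywords{Conditional independence, causality, screening-off, Fourier
analysis on the cube}

\maketitle

\section{Introduction}

A complete list of common causes makes their effects conditionally
independent, or `screens them off'. In practice our lists are
incomplete, so it matters whether the omission of a cause has to show
up as a correlation. Sober and Steel \cite{SS} proved no-go theorems of
this kind, together with examples that limit them. In this paper we
determine, up to constant factors, how many omissions can go unnoticed
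in the worst case when the causes are independent and dichotomous.

The definitions are in Section~\ref{sec:setup}. Informally, the causes
`influence' the effects if each cause, for some state of the others,
changes the probability of every effect. No set of $n-1$ of the $n$
causes can then screen off two effects. Smaller sets may do so. In the
three-player tequila game of \cite{SS}, the outcomes are pairwise
independent, and they stay so when the action of any one player is
revealed.

Steel and Taylor \cite{ST} extended this game to $n$ players and
described the resulting space of symmetric games. They also raised the
possibility of conditioning on several causes
\cite[Section 2.1]{ST}. Their games allow any one cause to be revealed,
while the only limit they record is the one at $n-1$. We know of no
published work on the range in between.

We show that the answer depends on the number $m$ of effects. Write
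$n-d$ for the size of the smallest set of causes that fails to screen
off some pair of effects. The least value of $d$ compatible with
influence is
\[
1 \ \text{ if } m=2,\qquad \Theta(\log n)\ \text{ if } m=3,\qquad
\Theta(n)\ \text{ if } m\geq4.
\]
The last statement is a no-go theorem with a very weak hypothesis. It is
enough that \emph{one} cause, in \emph{one} state of the others, changes
four effects by non-zero amounts. In an $n$-player game with influence
and $n\geq6$, some set of at most $(2n+5)/3$ actions leaves two outcomes
correlated. On the other hand, there are such games in which any set of
up to $(9/16-o(1))n$ actions can be revealed, however biased the players
are.

We translate screening-off into a condition on Fourier spectra
(Section~\ref{sec:spectra}) and give examples
(Section~\ref{sec:examples}). We then treat four effects
(Section~\ref{sec:four}), three effects (Section~\ref{sec:three}) and
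$n$-player games (Section~\ref{sec:games}).

Several tools come from elsewhere. We use the positivity argument behind
the $2n/3$ bounds of Fon-Der-Flaass \cite{F} and Khalyavin \cite{K} on
correlation immunity, the counting scheme of Nisan and Szegedy
\cite{NS}, a recent bound on zero sets of polynomials \cite{G}, and
Edmonds' theorem on disjoint bases of a matroid \cite{E}. The main new
difficulty is that screening-off does not make the effects correlation
immune: the revealed causes may be highly informative about each effect.

\section{Formal Setup}\label{sec:setup}

The causes $C_1,\ldots,C_n$ and the effects $E_1,\ldots,E_m$ take values
in $\{0,1\}$. Throughout, we assume the following.

\begin{itemize}
\item[{\bf (A1)}] The causes are mutually independent, and each
$r_i=\PP(C_i=1)$ lies in $(0,1)$.
\item[{\bf (A2)}] Given the states of all the causes, the effects are
independent.
\end{itemize}

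A \emph{system} is thus a list of functions
$f_j(x)=\PP(E_j=1\mid C=x)$ on the cube $\{0,1\}^V$, where $V=[n]$. An
\emph{$i$-edge} is a pair of points that differ only in coordinate $i$.
A function \emph{changes along} an edge if its values at the two
endpoints differ.

\subsection{Influence and screening-off}

\begin{defin}[{\cite{SS}, \cite[Definition 2.1]{ST}}]\label{def:inf}
A system has \emph{influence} if, for each $i$, there is an $i$-edge
along which all of $f_1,\ldots,f_m$ change.
\end{defin}

The same edge must serve for all the effects. Condition $(I_2)$ of
\cite{ST}, which is used there interchangeably with this definition,
allows a different edge for each effect. For general systems the
difference matters (Proposition~\ref{prop:weak}).

Let $\EE_H$ denote the expectation over the causes in $H\subseteq V$,
with the other causes held fixed, and let $\EE=\EE_V$. By (A1) and (A2),
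the causes outside $H$ screen off $E_j$ from $E_l$ precisely when
\begin{equation}\label{eq:screen}
\EE_H(f_jf_l)=(\EE_Hf_j)(\EE_Hf_l).
\end{equation}

\begin{defin}
A system is \emph{$d$-screened} if (\ref{eq:screen}) holds for all
$j\neq l$ and all $H$ with $|H|>d$. For given $r_1,\ldots,r_n$, let
$d_m(n)$ be the least $d$ for which some system with $m$ effects has
influence and is $d$-screened.
\end{defin}

If two effects change along an $i$-edge, then (\ref{eq:screen}) fails
for $H=\{i\}$. Hence $1\leq d_m(n)\leq n$ for $m\geq2$. This lower bound
is the limit recorded in \cite[Proposition 2.2]{ST}. Our main result is
the following.

\begin{thm}\label{thm:main}
Assume {\rm (A1)} and {\rm (A2)}, and let $n\geq4$. Then, uniformly in
$r_1,\ldots,r_n$:
\begin{itemize}
\item[(i)] $d_2(n)=1$;
\item[(ii)] $\frac1{376}\log_2n\leq d_3(n)\leq\lceil\log_2n\rceil+2$;
\item[(iii)] $d_m(n)\geq(n-1)/81$ for all $m\geq4$, and
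$d_4(n)\leq n/6+O(\log n)$;
\item[(iv)] for $6\leq m\leq n$,
\[
\frac13\Big(n-\frac{5(n-1)}{m-1}\Big)\leq d_m(n)\leq
\Big(\frac7{16}+o(1)\Big)n,
\]
where $o(1)\to0$ as $n\to\infty$. In particular, $d_n(n)\geq(n-5)/3$.
\end{itemize}
\end{thm}

\begin{remark}
The question becomes interesting only when we leave the symmetric model
of \cite{ST}. In that model $f_1=f_2$ whenever $C_1=C_2$, so their
conditional covariance is then a variance. If it vanishes, the
probability of an outcome depends only on the player's own action and on
whether that player is alone in choosing it. At most three effects can
then change along an edge, so influence fails for $n\geq4$.
\end{remark}

\subsection{Operations on systems}

Replacing $f_j$ by $\alpha f_j+\beta$ with $\alpha\neq0$ affects neither
influence nor (\ref{eq:screen}). We may therefore allow arbitrary real
functions, and we may \emph{centre} each function by subtracting its
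mean.

A $d$-screened system stays $d$-screened if we discard some effects. It
also stays $d$-screened if we \emph{restrict to} $Y\subseteq V$, which
means that we fix the causes outside $Y$. When an $i$-edge is under
discussion, we always have $i\in Y$ and we fix these causes at their
values on that edge.

\section{The spectra of a screened system}\label{sec:spectra}

Put $\phi_i=(x_i-r_i)/\sqrt{r_i(1-r_i)}$ and
$\phi_S=\prod_{i\in S}\phi_i$. These functions vanish nowhere and form
an orthonormal basis (see \cite{O}). Write $\hat f(S)=\EE(f\phi_S)$ and
$\Spec(f)=\{S:\hat f(S)\neq0\}$. We use four standard facts.
\begin{itemize}
\item The degree of $f$ as a multilinear polynomial is the largest size
of a set in $\Spec(f)$.
\item $\EE_H$ deletes exactly the terms whose sets meet $H$.
\item Every set in $\Spec(\phi_S\phi_T)$ contains $S\triangle T$ and is
contained in $S\cup T$.
\item Every set in the spectrum of a restriction of $f$ to $Y$ has the
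form $S\cap Y$ with $S\in\Spec(f)$.
\end{itemize}

Let $\pi$ be the product of all the $\phi_i$ on the cube in question.
Call $f$ \emph{$t$-flat} if every set in $\Spec(f)$ omits at most $t$
coordinates of that cube. Restriction preserves this property.

\begin{lem}\label{lem:flat}
The following are equivalent: {\rm (i)} $f$ is $t$-flat; {\rm (ii)}
$f/\pi$ has degree at most $t$; {\rm (iii)} $\EE_Hf=0$ whenever $|H|>t$.
\end{lem}

\begin{proof}
The function $\phi_S/\pi$ depends only on the coordinates outside $S$,
so (i) implies (ii). We have $\EE_H(\pi\phi_R)=0$ when
$H\not\subseteq R$, so (ii) implies (iii). Taking $H$ to be the
complement of a set in $\Spec(f)$ shows that (iii) implies (i).
\end{proof}

In particular, if $g$ and $h$ are $t$-flat, then $gh/\pi^2$ has degree
at most $2t$. The next lemma is a version, for biased causes, of the
argument behind the bounds in \cite{F,K}.

\begin{lem}\label{lem:triangle}
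If $g_1g_2g_3$ is non-negative and not identically zero, then there are
sets $S_j\in\Spec(g_j)$ with $S_1\cap S_2\cap S_3=\emptyset$. If the
$g_j$ are also $t$-flat, then $|V|\leq3t$.
\end{lem}

\begin{proof}
We have $\EE(g_1g_2g_3/\pi^2)>0$. If $i\in S_1\cap S_2\cap S_3$, then
$\phi_{S_1}\phi_{S_2}\phi_{S_3}/\pi^2$ is $\phi_i$ times a function of
the other coordinates, so it has mean zero.
\end{proof}

\begin{lem}\label{lem:spectra}
Let $f$ and $g$ be two members of a $d$-screened system on $V$.
\begin{itemize}
\item[(i)] If $S\in\Spec(f)$ meets $T\in\Spec(g)$, then
$|V\setminus(S\cup T)|\leq d$.
\item[(ii)] If $w$ has degree less than $|V|-d$, then
\[
\EE(wfg)=\sum_{S\cap T=\emptyset}\hat f(S)\hat g(T)\hat w(S\cup T).
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $A=S\cup T$ and $H=V\setminus A$, and suppose that $|H|>d$.
Regard $u=\EE_Hf$, $v=\EE_Hg$ and $h=\EE_H(fg)$ as multilinear
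polynomials in $(x_i:i\in A)$. Substituting $x_i=r_i$ in a multilinear
polynomial averages over $C_i$. So (\ref{eq:screen}), applied to the
supersets of $H$, gives $h=uv$ on the grid $\prod_{i\in A}\{0,r_i,1\}$.
Both sides have degree at most two in each variable, so they are equal
as polynomials. For $i\in S\cap T$, however, $uv$ has degree two in
$x_i$, while $h$ has degree at most one.

(ii) We may take $w=\phi_A$ with $|A|<|V|-d$. By (\ref{eq:screen}),
\[
\EE(\phi_Afg)=\sum_{S,T\subseteq A}\hat f(S)\hat g(T)\,
\EE(\phi_A\phi_S\phi_T).
\]
By (i) only disjoint pairs contribute, and for these
$\phi_S\phi_T=\phi_{S\cup T}$.
\end{proof}

\section{Some special systems}\label{sec:examples}

Here we prove the upper bounds in Theorem~\ref{thm:main}(i)--(iii). Let
$\ell=x_1+\cdots+x_n$.

\subsection{Two effects}
Take $f_1=\ell$ and $f_2=\pi$. Both change along every edge. Since $f_2$
and $f_1f_2$ are $1$-flat, both sides of (\ref{eq:screen}) vanish when
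$|H|>1$. Thus $d_2(n)=1$.

\subsection{Three effects}
We use an address function, as in \cite{NS}. Let
$s=\lceil\log_2n\rceil+1$. Map the states of the first $s-1$ causes onto
the set of remaining causes, in such a way that the all-zero state
shares its image with no other state. Let $\sigma(x)$ be the state of
the cause selected by this map. Then $\sigma$ takes values in $\{0,1\}$,
has degree at most $s$, and depends on every cause.

Take $f_1=\ell$, $f_2=\pi\sigma$ and $f_3=\pi(1-\sigma)$. All three
change along any edge along which $\sigma$ changes. The functions $f_2$
and $f_3$, and all three pairwise products, are $(s+1)$-flat. Hence
$d_3(n)\leq s+1$.

\subsection{Four effects}
Partition $[n]$ into six sets $B_{jl}$ ($1\leq j<l\leq4$), each of size
at most $\lceil n/6\rceil$, and put
\begin{align*}
Z_1&=B_{13}\cup B_{14}\cup B_{34},& Z_2&=B_{23}\cup B_{24},\\
Z_3&=B_{13}\cup B_{23}\cup B_{12},& Z_4&=B_{14}\cup B_{24}.
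\end{align*}
Let $f_j=\sigma\phi_{[n]\setminus Z_j}$ for $j=1,2$, and
$f_j=(1-\sigma)\phi_{[n]\setminus Z_j}$ for $j=3,4$. Influence holds as
before. We have $f_1f_2=\pi\sigma\phi_{B_{12}}$ and
$f_3f_4=\pi(1-\sigma)\phi_{B_{34}}$, and the other products are zero.
Also $\EE_Hf_j=0$ unless $|H\setminus Z_j|\leq s$, and
$|Z_j\cap Z_l|\leq\lceil n/6\rceil$ for $j\neq l$. So both sides of
(\ref{eq:screen}) vanish when $|H|>\lceil n/6\rceil+2s$.

\subsection{Effects that change along different edges}
The next example shows that our lower bounds need the common edge of
Definition~\ref{def:inf}.

\begin{prop}\label{prop:weak}
For $m\leq n/16$, there is a $4$-screened system in which every $f_j$
depends on every cause.
\end{prop}

\begin{proof}
Let $q$ be the largest power of $2$ with $q^2\leq n$, and let
$P_1=(1,0)$ and $P_2=(0,1)$ in $\mathbb F_q^2$. For each $a\in\{1,2\}$
and each line $L$ through the origin that misses $P_a$, the translates
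of $L$ fall into $q/2$ pairs $\{K,K+P_a\}$. Assign a new cause to each
pair, and label its two lines $0$ and $1$. This uses $q^2$ causes.

For a point $z$, let $Z(z)$ be the set of causes whose pair covers $z$.
Let $\sigma_z$ be the indicator that each of these causes equals the
label of its line through $z$. Then $f_z=\pi\sigma_z$ depends on every
cause, and $\EE_Hf_z=0$ unless $H\subseteq Z(z)$.

Choose one point from each coset of $\{0,P_1,P_2,P_1+P_2\}$. This gives
$q^2/4>n/16$ points. Let $z,z'$ be two of them, with difference $u$. For
a cause in $Z(z)\cap Z(z')$, the line $L$ contains one of the non-zero
vectors $u$ and $u+P_a$. Hence $|Z(z)\cap Z(z')|\leq4$. Now choose $a$
so that $u$ is not a multiple of $P_a$, and let $L$ contain $u+P_a$.
Then $z$ and $z'$ lie on opposite lines of a pair, so $f_zf_{z'}=0$.
\end{proof}

\section{Four effects}\label{sec:four}

Fix a cause $i$, and put $V'=V\setminus\{i\}$. Write $f^0$ and $f^1$ for
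the functions on $\{0,1\}^{V'}$ obtained from $f$ by setting $x_i=0$ and
$x_i=1$. Let
\[
a_j=\tfrac12(f_j^1+f_j^0),\qquad b_j=\tfrac12(f_j^1-f_j^0).
\]
We identify $i$-edges with points of $\{0,1\}^{V'}$, so $f_j$ changes
exactly where $b_j\neq0$. Note that $S\in\Spec(b_j)$ if and only if
$S\cup\{i\}\in\Spec(f_j)$. The following is therefore immediate from
Lemma~\ref{lem:spectra}(i).

\begin{lem}\label{lem:shrink}
In a $d$-screened system, let $S\in\Spec(b_j)$. After restriction to
$V\setminus S$, every $b_l$ with $l\neq j$ is $d$-flat.
\end{lem}

The next proposition is the key step. It assumes nothing about the
spectra of the $a_j$.

\begin{prop}\label{prop:key}
In a $d$-screened system, suppose that $b_1,b_2,b_3$ are $t$-flat, where
$t\geq d$ and $|V'|>9t$. Then $b_1b_2b_3=0$.
\end{prop}

\begin{proof}
Let $j,l\in\{1,2,3\}$ be distinct, and let $H\subseteq V'$ have $|H|>t$.
Applying (\ref{eq:screen}) at $x_i=1$ and at $x_i=0$ gives
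\[
\EE_H\big[(a_j\pm b_j)(a_l\pm b_l)\big]=(\EE_Ha_j)(\EE_Ha_l).
\]
Subtracting these equations shows that $\rho_{jl}=a_jb_l+a_lb_j$ is
$t$-flat. Since
\[
2a_2b_1b_3=\rho_{12}b_3+\rho_{23}b_1-\rho_{13}b_2,
\]
the function $a_2b_1b_3/\pi^2$ has degree at most $2t$. Put
$w=b_1b_2b_3^2/\pi^4$. Then both $w$ and $wa_2$ have degree at most
$4t$. The bound for $wa_2$ gives
\[
\EE(wa_1a_2)=\sum_{|S|\leq4t}\ \sum_T\hat a_1(S)\hat a_2(T)\,
\EE(w\phi_S\phi_T).
\]
The bound for $w$ shows that a non-zero term has
$|T\setminus S|\leq4t$, and hence $|S\cup T|\leq8t<|V'|-t$.

On sets of size at most $8t$ the coefficients of $b_j$ vanish, so those
of $a_j$, $f_j^0$ and $f_j^1$ agree. Lemma~\ref{lem:spectra}(i), applied
to $f_1^1$ and $f_2^1$, now shows that $S$ and $T$ are disjoint in every
non-zero term. Thus
\[
\EE(wa_1a_2)=\sum_{S\cap T=\emptyset}\hat a_1(S)\hat a_2(T)
\hat w(S\cup T).
\]
By Lemma~\ref{lem:spectra}(ii), this sum also equals both
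$\EE(wf_1^0f_2^0)$ and $\EE(wf_1^1f_2^1)$. The average of these two
numbers is $\EE(wa_1a_2)+\EE(wb_1b_2)$. Therefore
\[
0=\EE(wb_1b_2)=\EE\big[(b_1b_2b_3)^2/\pi^4\big].\qedhere
\]
\end{proof}

\begin{thm}\label{thm:four}
If four effects of a $d$-screened system change along a common edge,
then $n\leq81d+1$.
\end{thm}

\begin{proof}
Let $f_1,\ldots,f_4$ change along an $i$-edge. Suppose that one of
$b_1,\ldots,b_4$ is not $9d$-flat. By Lemma~\ref{lem:shrink}, we can
restrict so that $|V'|>9d$ and the other three are $d$-flat. Their
product is non-zero at the given edge, which contradicts
Proposition~\ref{prop:key} with $t=d$. So all four are $9d$-flat, and
Proposition~\ref{prop:key} with $t=9d$ gives $n-1\leq81d$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}(iii).

\section{Three effects}\label{sec:three}

In this section $f_1,f_2,f_3$ is a $d$-screened system with $d\geq1$.
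Call an edge \emph{triple} if all three functions change along it. We
show that one triple edge forces many others, and then that many of
these edges leave the zero set of a single polynomial of low degree.

\begin{lem}\label{lem:oneflat}
If there is a triple $i$-edge, then one of $b_1,b_2,b_3$ is $5d$-flat.
\end{lem}

\begin{proof}
Suppose not. Then there are sets $S_j\in\Spec(f_j)$, all containing $i$,
whose complements $Z_j$ have more than $5d$ elements. By
Lemma~\ref{lem:spectra}(i), any two of the $Z_j$ share at most $d$
elements. Let $W$ be the union of their three pairwise intersections, so
that $|Z_j\setminus W|>3d$.

Let $T\in\Spec(f_3)$ with $T\not\subseteq W$. Then $T$ meets $S_1$ or
$S_2$, say $S_1$. By Lemma~\ref{lem:spectra}(i), $T$ omits at most $d$
elements of $Z_1$. It therefore meets $Z_1\setminus W\subseteq S_2$, and
so it also omits at most $d$ elements of $Z_2$. The same holds with the
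indices permuted.

Restrict to $V\setminus W$ and centre the functions. Every set in
$\Spec(f_j)$ now omits at most $d$ elements of $Z_l\setminus W$, for
each $l\neq j$. Each function is non-zero at some endpoint of the triple
edge, so two of them, say $f_1$ and $f_2$, are non-zero at the same
endpoint. Counting inside $Z_3\setminus W$ gives
\begin{equation}\label{eq:overlap}
|T_1\cap T_2|>d\quad\text{for all }T_1\in\Spec(f_1),\ T_2\in\Spec(f_2).
\end{equation}
By Lemma~\ref{lem:spectra}(i), no set $H$ with $|H|>d$ misses both $T_1$
and $T_2$. The right side of (\ref{eq:screen}) thus vanishes for such
$H$, and $f_1f_2$ is $d$-flat. Lemma~\ref{lem:triangle}, applied to
$f_1$, $f_2$ and $f_1f_2$, now contradicts (\ref{eq:overlap}).
\end{proof}

\begin{lem}\label{lem:many}
If there is a triple $i$-edge, then there are at least $2^{n-1-180d}$ of
them.
\end{lem}

\begin{proof}
Suppose there are fewer. While at least two remain, choose a coordinate
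on which they do not all agree, and fix it at its less frequent value.
Each step at least halves their number. We reach a system with
$|V'|>180d$ in which $b_1b_2b_3$ is non-zero at exactly one point. By
Proposition~\ref{prop:key}, some $b_j$, say $b_1$, is not $20d$-flat. By
Lemma~\ref{lem:shrink}, we can restrict further so that $|V'|>20d$ and
$b_2,b_3$ are $d$-flat.

Let $U\subseteq V'$ have size $2d+1$. Since only one point contributes,
\[
\EE\big[b_1\cdot\phi_U\,b_2b_3/\pi^2\big]\neq0.
\]
As $b_2b_3/\pi^2$ has degree at most $2d$, some $S\in\Spec(b_1)$ meets
$U$ and has $|S|\leq4d+1$. Let $X$ be the union of all sets of size at
most $4d+1$ in $\Spec(b_1)$. It meets every such $U$, so
$|X|\geq|V'|-2d>18d$.

A set in $\Spec(f_2)$ or $\Spec(f_3)$ that meets $X\cup\{i\}$ meets a
set of size at most $4d+2$ in $\Spec(f_1)$. By
Lemma~\ref{lem:spectra}(i), it omits at most $5d+1\leq6d$ coordinates.
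Restrict to $X\cup\{i\}$ and centre. Then $f_2$ and $f_3$ are $6d$-flat,
and by (\ref{eq:screen}) so are $f_1f_2$, $f_1f_3$ and $f_2f_3$.
Lemma~\ref{lem:triangle}, applied to $f_2$, $f_3$ and $f_2f_3$, gives
$f_2f_3=0$. Hence
\[
8b_1b_2b_3=(f_1f_2)^0f_3^1+(f_1f_3)^0f_2^1-(f_1f_2)^1f_3^0
-(f_1f_3)^1f_2^0.
\]
So $b_1b_2b_3/\pi^2$ has degree at most $12d$. But a function on
$\{0,1\}^X$ that is non-zero at exactly one point has degree $|X|>18d$.
\end{proof}

The next bound, with a better constant for large $n$, is
\cite[Theorem 1.7]{G}. It was conjectured in \cite{KKWY}. For
completeness, the Appendix gives a short proof by the same rank method.

\begin{lem}\label{lem:boundary}
If $G$ has degree at most $t$ on $\{0,1\}^n$, then at most
$8t\sqrt n\,2^n$ edges have exactly one endpoint at which $G$ vanishes.
\end{lem}

\begin{thm}\label{thm:three}
If a $d$-screened system with three effects has influence, then
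$n\leq2^{376d}$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:oneflat}, after renumbering the effects, there is a
set $I$ of at least $n/3$ causes $i$ for which $b_3$ is $5d$-flat. If
$|I|\leq41d+1$ then $n\leq126d$ and we are done, so assume otherwise.
Put
\[
g=\sum_{S\cap I\neq\emptyset}\hat f_3(S)\phi_S .
\]
Then $g$ is $5d$-flat, and $f_3-g$ does not depend on the causes in $I$.

We claim that $g$ vanishes at exactly one endpoint of each triple
$i$-edge with $i\in I$. It cannot vanish at both, because it changes
along the edge. Suppose it vanishes at neither, and restrict to $I$. Now
$f_3-g$ is constant, so $f_jg$ is $5d$-flat for $j=1,2$, by
(\ref{eq:screen}). The identity
\[
2b_jg^0g^1=(f_jg)^1g^0-(f_jg)^0g^1
\]
shows that $w_j=b_j(g^0g^1)^2/\pi^4$ has degree at most $20d$. Since
$\EE(b_jw_j)>0$, each of $\Spec(b_1)$ and $\Spec(b_2)$ contains a set of
size at most $20d$. Lemma~\ref{lem:spectra}(i) then gives
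$|I|\leq41d+1$. This contradiction proves the claim.

Apply Lemma~\ref{lem:many} to each $i\in I$, and
Lemma~\ref{lem:boundary} to $G=g/\pi$. We obtain
\[
\frac n3\,2^{n-1-180d}\leq40d\sqrt n\,2^n .
\]
Hence $\sqrt n\leq240d\cdot2^{180d}\leq2^{188d}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}(ii).

\section{Games with many players}\label{sec:games}

\subsection{The two-thirds bound}

\begin{thm}\label{thm:twothirds}
If $m\geq6$ effects of a $d$-screened system change along a common edge,
then $3d\geq n-5(n-1)/(m-1)$.
\end{thm}

\begin{proof}
Let the edge be an $i$-edge. Let $X_j$ be the union of the sets
$S\in\Spec(f_j)$ with $2|S|<n-d$. By Lemma~\ref{lem:spectra}(i), the
$X_j$ are disjoint. So we can choose five of them that miss $i$ and
whose union $X$ has at most $5(n-1)/(m-1)$ elements. Keep these five
effects, restrict to $Y=[n]\setminus X$, and centre.

Let $H\subseteq Y$ with $|H|>d$, and suppose that $\EE_Hf_j$ and
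$\EE_Hf_l$ are both non-zero functions, where $j\neq l$. Then the two
original spectra contain sets $S$ and $T$ that miss $H$ and are not
contained in $X$. It follows that
\[
|S\cup T|<n-d\leq|S|+|T|.
\]
So $S$ meets $T$, contrary to Lemma~\ref{lem:spectra}(i). By
(\ref{eq:screen}), all the products $f_jf_l$ are therefore $d$-flat.

Three of the five functions, say $f_1,f_2,f_3$, are non-zero at the same
endpoint of the edge. Lemma~\ref{lem:triangle}, applied to $f_1f_2$,
$f_2f_3$ and $f_1f_3$, gives $|Y|\leq3d$.
\end{proof}

\subsection{Revealing more than half of the causes}

For the upper bound we need many functions that vanish nowhere and have
flat pairwise products. With fair coins, one could take the functions
$\phi_S$ for the words $S$ of a binary code. By Plotkin's bound
\cite{P}, this cannot do better than $d=(1/2-o(1))n$ as $m\to\infty$. We
use instead functions of the form $1/(p-a)$, for which partial fractions
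turn products into sums.

\begin{lem}\label{lem:block}
Let $q\geq1$ be an integer and $0<\epsilon<1/4$. Let $N$ be sufficiently
large in terms of $q$ and $\epsilon$, and put
$k=\lfloor(1/2-\epsilon)N\rfloor$. For any $N$ causes satisfying
{\rm (A1)}, there is a function
$p:\{0,1\}^N\to\RR\setminus\{1,\ldots,q\}$ such that the spectra of
\[
g_0=p,\qquad g_a=\frac1{p-a}\quad(1\leq a\leq q)
\]
contain only sets $S$ with $k<|S|<N-k$. Moreover, $p$ can be chosen to
avoid any given finite set of values.
\end{lem}

\begin{proof}
Call $S$ \emph{extreme} if $|S|\leq k$ or $|S|\geq N-k$, and let
$\W(N,k)$ be the span of the $\phi_S$ with $S$ extreme. We first show,
for all $N$ and $k$, that the members of $\W(N,k)$ supported in a given
set $U$ form a space of dimension at most $\beta(N,k)|U|$, where
\[
\beta(N,k)=e^{-\epsilon(N-2k-1)}(\cosh\epsilon)^N.
\]
This is trivial if $k<0$ or $N-2k\leq1$. Otherwise we use induction on
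$N$. Write $f\in\W(N,k)$ as $u+\phi_Nv$, where $u$ and $v$ do not depend
on $x_N$. The restrictions of $f$ to $x_N=0$ and $x_N=1$ both lie in
$\W(N-1,k)$. If one of them vanishes, then $u=cv$ with $c\neq0$, so $S$
and $S\cup\{N\}$ are both extreme for each $S\in\Spec(v)$. As
$N-2k\geq2$, the other restriction then lies in $\W(N-1,k-1)$. If $U_0$
and $U_1$ are the two sections of $U$, the dimension is therefore at
most
\[
\beta(N-1,k)|U_0|+\beta(N-1,k-1)|U_1|.
\]
The same holds with $U_0$ and $U_1$ exchanged, and the average of the
two bounds is $\beta(N,k)|U|$.

For our value of $k$ we have
$\beta(N,k)\leq e^{\epsilon-3\epsilon^2N/2}\leq1/(2q+2)$. Edmonds'
theorem \cite{E} states that a matroid on a set $\Omega$ has $h$
disjoint bases if $|U|\geq h\,(\rk\,\Omega-\rk(\Omega\setminus U))$ for
all $U\subseteq\Omega$. Apply it to the points of the cube, regarded as
linear functionals on $\W(N,k)$. The difference of ranks is the
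dimension just estimated. So the cube can be partitioned into sets
$R_0,\ldots,R_q$, each containing two disjoint bases.

Let $M(g)$ be the vector of coefficients $\hat g(S)$ with $S$ extreme.
The map $M$ is surjective on the functions supported in any one basis.
For $x\in R_b$, the set $R_b\setminus\{x\}$ contains a basis, so some
function in $\ker M$ is supported in $R_b$ and is non-zero at $x$. A
generic linear combination of these functions gives $e_b\in\ker M$ with
support exactly $R_b$.

For $a\neq b$ we have $g_a=\psi_{ab}(1/g_b)$, where $\psi_{ab}$ is a
fixed rational function with no pole at $0$. Define $p$ on $R_b$ by
requiring $g_b=e_b/\tau+u_b$ there. Here $\tau\neq0$ is small, and $u_b$
is an unknown function supported in $R_b$. The desired equations
$M(g_a)=0$ become
\[
M(u_a)+\sum_{b\neq a}M\Big(\mathbf 1_{R_b}\,
\psi_{ab}\Big(\frac{\tau}{e_b+\tau u_b}\Big)\Big)=0
\qquad(0\leq a\leq q).
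\]
They extend smoothly to $\tau=0$, where they are affine in
$(u_0,\ldots,u_q)$ with surjective linear part. By the Implicit Function
Theorem, they have a solution that depends continuously on $\tau$ near
$0$. As $\tau\to0$, we have $|p|\to\infty$ on $R_0$, while on $R_b$
($b\geq1$) we have $p\to b$ and $p\neq b$. Any sufficiently small
$\tau\neq0$ therefore gives the required function.
\end{proof}

\begin{thm}\label{thm:construction}
For $2\leq m\leq n$, we have $d_m(n)\leq(7/16+o(1))n$ as $n\to\infty$,
uniformly in $m$ and in $r_1,\ldots,r_n$.
\end{thm}

\begin{proof}
Fix $q$, $\epsilon$, $N$ and $k$ as in Lemma~\ref{lem:block}, and put
$t=N-k$. Then $N/2\leq t\leq(1/2+\epsilon)N+1$. Each $g_a$ is $t$-flat
and also has degree at most $t$.

Take two disjoint blocks of $N$ causes. Choose functions $p$ and $p'$ on
them, as in the lemma, with no value in common. On these $2N$ causes,
define
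\[
U_0=\pi\,(p-p'),\qquad U_a=g_ag_a'\quad(1\leq a\leq q).
\]
These functions vanish nowhere. For distinct $a,b\geq1$,
\[
U_0U_a=\pi\,(g_a'-g_a),\qquad
U_aU_b=\frac{(g_a-g_b)(g_a'-g_b')}{(a-b)^2}.
\]
Thus $U_0$ and $U_0U_a$ are $t$-flat, while $U_a$ and $U_aU_b$ are
$2t$-flat. The squares $U_0^2$ and $U_a^2$ are trivially $2N$-flat. We
call these bounds \emph{costs}.

Choose $U_0$ with probability $1/4$, and each other $U_a$ with
probability $3/(4q)$. One choice has expected cost $7t/4$. The product
of two independent choices has expected cost at most
\[
\frac9{16}\,2t+\frac6{16}\,t+\Big(\frac1{16}+\frac1q\Big)2N
\leq\frac{7t}4+\frac{2N}q .
\]

Divide the $n$ causes into groups of $2N$, with fewer than $2N$ left
over. For each effect $j$, make an independent choice on each group, and
let $F_j$ be the product of the chosen functions. By
Lemma~\ref{lem:flat}(ii), costs add over the groups. By Hoeffding's
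inequality \cite{H}, the total cost of a given $F_j$ or $F_jF_l$ exceeds
its mean by more than $\epsilon n$ with probability at most
$e^{-\epsilon^2n/N}$. There are at most $n^2$ such functions. For large
$n$ we can therefore make all the $F_j$, and all the $F_jF_l$ with
$j\neq l$, $D$-flat, where
\[
D=\Big(\frac{7t}{8N}+\frac1q+\epsilon\Big)n+2N .
\]

Finally, put $f_j=\ell F_j$. All the $f_j$ and their pairwise products
are $(D+2)$-flat, so both sides of (\ref{eq:screen}) vanish when
$|H|>D+2$. Every $f_j$ vanishes at the origin and nowhere else, so the
edges at the origin give influence. The coefficient of $n$ in $D$ can be
made arbitrarily close to $7/16$.
\end{proof}

Theorems~\ref{thm:twothirds} and \ref{thm:construction} give
Theorem~\ref{thm:main}(iv).

\section{Concluding comments}

We have found the order of growth of $d_m(n)$ for every $m$, but not the
leading constants for $m\geq3$. The numbers $81$ and $376$ were chosen
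to keep the proofs short. It would be interesting to know whether
$d_4(n)\sim n/6$, and where $d_n(n)/n$ lies between $1/3$ and $7/16$ for
large $n$.

Our results concern exact independence, and they give no lower bound on
the size of the correlation that must appear. The proofs also rely on
each cause having two states, through Lemma~\ref{lem:flat}. We do not
know whether, for causes with three states, some fixed number of effects
already forces $d$ to grow linearly with $n$.

\section{Appendix}

We prove Lemma~\ref{lem:boundary}, using the unweighted inner product on
the cube. Let $U$ be the support of $G$, and let $\Pi$ be the projection
onto the space $\RR^U$ of functions supported in $U$. Let
$\mathcal P_k$ be the space of functions of degree at most $k$, with
orthogonal projection $P_k$. Put
\[
A_k=\mathcal P_k\cap\RR^U,\qquad B_k=\mathcal P_k^\perp\cap\RR^U,\qquad
\alpha_k=\dim A_k .
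\]
Multiplication by $G$ maps $\Pi\mathcal P_k$ injectively into $A_{k+t}$.
Hence $\dim B_k=|U|-\dim\Pi\mathcal P_k\geq|U|-\alpha_{k+t}$.

The operator $M_k=(1-\Pi)P_k\Pi$ vanishes on $A_k\oplus B_k$ and on the
functions supported outside $U$. It therefore has rank at most
$\alpha_{k+t}-\alpha_k$, and its norm is at most $1$. So
\[
\sum_{k=0}^{n-1}\ \sum_{x\notin U,\ y\in U}P_k(x,y)^2
\leq\sum_{k=0}^{n-1}(\alpha_{k+t}-\alpha_k)\leq t\,2^n .
\]
If $x$ and $y$ form an edge, then $P_k(x,y)=2^{-n}\binom{n-1}k$. Each
edge leaving $U$ thus contributes
$4^{-n}\binom{2n-2}{n-1}\geq1/(8\sqrt n)$ to the left side, and the
lemma follows.

\end{document}
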